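\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\esep}{e_{\mathrm{sep}}}
\newcommand{\eone}{e_{\mathrm{one}}}
\newcommand{\gb}{\bar\gamma}

\title{The price of a single regression tree for longitudinal
and multiresponse data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiresponse regression tree uses one partition for all of its $d$
responses. We ask how large it must be to match, up to a constant factor
in squared error, $d$ separate trees with $L$ terminal nodes each.
Suppose that there are $p\ge2$ ordinal predictors and that the mean
curves are polynomials in time of degree less than $k$, where
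$2\le k\le d$. We show that $O(L^{\gb})$ nodes suffice for every
predictor distribution, where $\gb=\min\{k,1+(p-1)/\ell\}$ and
$\ell=\lceil\log_p\{d/(k-1)\}\rceil$. In the worst case over predictor
distributions, this exponent is exact for $p=2$. It is asymptotically
exact, uniformly in $d$, as $p\to\infty$ with $k$ fixed. Thus, for large
$p$, straight-line mean curves can require nearly $L^2$ nodes even with
$p^{p-1}$ time points. For independent uniform predictors and large $p$,
the exponent $k-\varepsilon$ is still needed when $d\le p^{cp}$, where
$c>0$ depends on $k$ and $\varepsilon$. Corresponding lower bounds on
rates of convergence hold for every algorithm that returns one
piecewise-constant tree with nonempty terminal nodes. Constant factors
depend on $p$, $k$ and the observation times.
\end{abstract}

\section{Introduction}

A multiresponse regression tree divides the space of predictor variables
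into boxes by repeated binary splits and predicts one vector in each
box. For longitudinal data the coordinates of the vector correspond to
times, so that a terminal node is a subgroup of subjects with a common
mean curve. The alternative is to grow a separate tree for each
coordinate. One tree is easier to read than many, but its partition has
to serve all the responses at once.

Segal (1992) and De'ath (2002) build a single tree by changing the
impurity function of CART [Breiman et al.\ (1984)]. Yu and Lambert
(1999) first represent each curve by a few basis coefficients. Loh and
Zheng (2013) choose the split variables with chi-squared tests on
patterns of residual signs. They aim for a tree that is both compact and
accurate, and they compare it with separate trees. Their simulations
suggest that correlation among the responses favors the single tree.
Jing and Simonoff (2022) also find by simulation that one tree can
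outperform several, in a model with random effects. Such experiments do
not tell us what can be guaranteed.

The available theory addresses other comparisons. Donoho (1997) and Xu,
Ghosh and Tan (2026) bound the risk of optimal trees for one response.
Tan, Agarwal and Yu (2022) prove that an honest tree is inefficient for
an additive model, essentially because it must form the product of the
partitions that the components need. Jain, Klauck and Santha (2010)
prove that decision tree depths add when functions of separate inputs
are computed together. Similar products show that $d$ unrelated
responses, each described by $L$ nodes, can need $L^d$ nodes jointly.
Longitudinal responses, however, are strongly related. If the mean
curves are straight lines, any two responses determine the others, and
$L^2$ nodes suffice. The existence of a small tree at each further time
point is an additional constraint, which ought to lower this bound. We
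know of no earlier result that says by how much, beyond the elementary
examples in Section~\ref{sec:main}.

This article determines the reduction. For mean curves that are
polynomials of degree less than $k$, we give an upper bound on the
exponent of $L$ that is valid for all distributions of $p$ ordinal
predictors. In the worst case over these distributions it is exact for
$p=2$ and asymptotically exact for large $p$. Additional time points
turn out to help very slowly. For straight lines and large $p$, the
exponent stays near 2 until $d$ is about $p^p$, and its excess over 1
then decays like $p\log p/\log d$. Since the lower bounds concern the
partition itself, no improvement in split selection or pruning can avoid
them.

Section~\ref{sec:main} states the conditions and the bounds on tree
size. Section~\ref{sec:merge} proves the upper bound with an algorithm
for merging trees. Section~\ref{sec:lift} reduces the lower bounds to a
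problem about reading symbols from stacks. Sections~\ref{sec:two}
and~\ref{sec:many} solve that problem for two and for many predictors.
Section~\ref{sec:indep} treats independent predictors.
Section~\ref{sec:rates} derives rates of convergence, and
Section~\ref{sec:end} discusses the scope of the results.

\section{One tree versus separate trees}
\label{sec:main}

Let $X=(X_1,\ldots,X_p)$ have distribution $\mu$, and let
$g=(g_1,\ldots,g_d)$ be the vector of mean responses, assumed square
integrable. We use the following conditions:
\begin{itemize}
\item[(C1)] There are $p\ge2$ ordinal predictors. Every split has the
form $x_j\le c$, and predictions do not vary with $x$ inside a terminal
node.
\item[(C2)] The values of $g$ lie in a given subspace
$V\subset\mathbb R^d$ of dimension $k$, where $2\le k\le d$.
\item[(C3)] No nonzero vector in $V$ has $k$ coordinates equal to zero.
\end{itemize}
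Condition (C2) expresses the relationship among the responses. Condition
(C3) says that any $k$ of the means determine the rest. Both hold if
$g_u(x)$ is the value at time $t_u$ of a polynomial of degree less than
$k$ whose coefficients depend on $x$, and the times are distinct.
Condition (C3) is needed only for the upper bounds. Unless stated
otherwise, $C$ and $c$ denote positive constants that may depend on $p$
and $V$, but not on the size of a tree or of a sample.

Define
\[
\esep(L)=\sum_{u=1}^d\inf_{f_u}\int(g_u-f_u)^2\,d\mu,
\qquad
\eone(K)=\inf_f\int\|g-f\|^2\,d\mu .
\]
Each $f_u$ ranges over real-valued trees with at most $L$ terminal
nodes, and $f$ ranges over $\mathbb R^d$-valued trees with at most $K$
terminal nodes.

Two elementary examples, both with $p=d$, illustrate the question.
First, let the predictors be independent and uniform, and let
$g_u(x)=\sum_v\psi(x_v)(t_u-t_v)$, where $\psi$ is an increasing step
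function with $b$ levels. These curves are straight lines. Since $g_u$
does not involve $x_u$, it needs $L=b^{d-1}$ nodes, whereas an exact
single tree needs $b^d=L^{d/(d-1)}$. Second, let $t_u=u$, draw the $k$
coefficients of a polynomial from $\{1,\ldots,b\}$, and let both $X_u$
and $g_u$ be its value at time $u$. Each response needs $O(b)$ nodes,
but there are $b^k$ curves. One might conclude that the price of a
single tree is small when the predictors are independent, or when there
are many more times than predictors. Both conclusions are false.

Let
\begin{equation}
\label{eq:gamma}
\ell=\Bigl\lceil\log_p\frac{d}{k-1}\Bigr\rceil,
\qquad
\gb=\min\Bigl\{k,\;1+\frac{p-1}{\ell}\Bigr\}.
\end{equation}
Note that $\ell\ge1$ and $(k-1)p^{\ell-1}<d\le(k-1)p^\ell$.

\begin{theorem}
\label{thm:upper}
Under \textup{(C1)--(C3)}, there is a constant $C$ such that
\[
\eone(CL^{\gb})\le C\,\esep(L)
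\]
for every $\mu$, every $g$ and every $L\ge1$.
\end{theorem}

Call an exponent $\gamma$ \emph{forced} if there is a $c>0$ with the
following property. For arbitrarily large $L$, there are a distribution
$\mu$ on the unit cube with density at most $1/c$, and a $V$-valued
function $g$ with $\|g\|\le1$, such that
\[
\esep(L)=0\qquad\text{and}\qquad\eone(cL^\gamma)\ge c .
\]
The separate trees are then exact, while the error of the single tree
stays bounded away from zero.

\begin{theorem}
\label{thm:lower}
Assume \textup{(C1)} and \textup{(C2)}, and let $0<\varepsilon<1$. There
are positive numbers $p_0$ and $c_0$, depending only on $k$ and
$\varepsilon$, for which the following hold.
\begin{itemize}
\item[\textup{(a)}] If $p=2$, the exponent $\gb=1+1/\ell$ is forced for
every $d\ge k$.
\item[\textup{(b)}] If $p\ge p_0$, the exponent
$1+(1-\varepsilon)(\gb-1)$ is forced for every $d\ge k$.
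\item[\textup{(c)}] If $p\ge p_0$ and $k\le d\le p^{c_0p}$, the exponent
$k-\varepsilon$ is forced with $\mu$ uniform on the unit cube.
\end{itemize}
\end{theorem}

The densities in (a) and (b) vanish on some boxes. This feature occurs
in practice: Loh and Zheng (2013) point out an intersection of nodes
from their separate trees that contains no data. Part (c) shows that the
largest exponent does not depend on it. Table~\ref{tab:two} gives the
exact exponents for straight lines and two predictors.

\begin{table}[ht]
\centering
\caption{Straight-line mean curves with two predictors. The last row is
the worst-case rate of the best single tree, up to logarithms, when
$\esep(L)=O(L^{-1})$. Separate trees then attain $n^{-1/2}$, up to
logarithms; see Section~\ref{sec:rates}.}
\label{tab:two}
\medskip
\begin{tabular}{lccccc}
\hline
Time points $d$ & 2 & 3--4 & 5--8 & 9--16 & 17--32\\
\hline
Size exponent & $2$ & $3/2$ & $4/3$ & $5/4$ & $6/5$\\
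Rate & $n^{-1/3}$ & $n^{-2/5}$ & $n^{-3/7}$ & $n^{-4/9}$ & $n^{-5/11}$\\
\hline
\end{tabular}
\end{table}

\section{Merging algorithm}
\label{sec:merge}

Let $T_1,\ldots,T_d$ be trees with at most $L$ terminal nodes each and
with prediction functions $f_1,\ldots,f_d$. We construct a tree with
$O(L^{\gb})$ terminal nodes that has the following property:
\begin{itemize}
\item[(P)] Each terminal node lies inside a terminal node of $T_u$ for
at least $k$ values of $u$.
\end{itemize}
The values of $u$ may change from node to node.

Property (P) implies Theorem~\ref{thm:upper}. In a terminal node,
choose a set $U$ of $k$ such indices. By (C3), exactly one vector
$f\in V$ has the constants $f_u$, $u\in U$, as its corresponding
coordinates. Because interpolation is linear and there are finitely many
sets $U$,
\[
\|g(x)-f\|^2\le C\sum_{u\in U}\{g_u(x)-f_u(x)\}^2
\]
throughout the node. It remains to integrate and to take the infimum
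over the separate trees.

Grafting $T_1,\ldots,T_k$ onto one another gives (P) with at most $L^k$
nodes. To obtain the other exponent in (\ref{eq:gamma}), we cut at
weighted quantiles. Related ways of accounting for the faces of boxes
are used in computational geometry [Paterson and Yao (1992), Chan
(2013)].

All nodes are products $R=R_1\times\cdots\times R_p$ of intervals that
are open on the left and, when bounded above, closed on the right. Fix
an integer $b\ge2$. The new tree is grown in rounds $1,2,\ldots$\,. Let
$R$ be one of its current nodes, and let $A$ be a terminal node of $T_u$
that meets $R$. Call coordinate $j$ \emph{active} for $A$ if
$R_j\not\subset A_j$, or if round $j$ has not yet been performed. Give
$A$ weight $b^i$, where $i$ is its number of active coordinates, and let
$\Phi_u(R)$ be the total weight of the terminal nodes of $T_u$ that meet
$R$.

For a coordinate $j$, place the weight of each such $A$ at each finite
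end point of $A_j$. The total mass is at most $2\Phi_u(R)$. Scan from
left to right, and cut at a point whenever the mass accumulated since
the previous cut exceeds $\Phi_u(R)/b$. This gives fewer than $2b$
points, which we call the \emph{$u$-cuts}. Every open interval that
contains no $u$-cut has mass at most $\Phi_u(R)/b$.

Suppose that $j$ is active for every $A$ that meets $R$. Suppose also
that, in round $j$ or later, $R$ is divided along coordinate $j$ at a
set of points that includes the $u$-cuts. Then each piece $R'$ satisfies
\begin{equation}
\label{eq:drop}
\Phi_u(R')\le 2\Phi_u(R)/b .
\end{equation}
Indeed, if $A$ meets $R'$, then either $R'_j\subset A_j$, in which case
its weight is divided by $b$, or $A_j$ has an end point in the interior
of $R'_j$. Each of the two classes contributes at most $\Phi_u(R)/b$.

\begin{algorithm}
\label{alg:merge}
Merging $T_1,\ldots,T_d$:
\begin{enumerate}
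\item[(1)] Set $b=\lceil(2^{p+\ell}L)^{1/\ell}\rceil$. Give the root the
index set $U=\{1,\ldots,d\}$. Each node passes its index set to its
pieces.
\item[(2)] In round $j$, for $j=1,\ldots,p$, divide every current node
along coordinate $j$ at the $u$-cuts of all $u$.
\item[(3)] In each of $\ell-1$ further rounds, do this for every current
node $R$:
\begin{enumerate}
\item[(a)] Let each $u\in U$ vote for the variable of the highest split
of $T_u$ that divides $R$. If $R$ lies inside a terminal node of $T_u$,
let $u$ vote for variable 1.
\item[(b)] Choose a variable $j$ with the most votes, and replace $U$ by
the set of its voters.
\item[(c)] Divide $R$ along coordinate $j$ at the $u$-cuts of all
$u\in U$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

A round divides a node into at most $2db$ pieces, and it can be carried
out with binary splits. The final tree therefore has at most
\[
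(2db)^{p+\ell-1}\le CL^{1+(p-1)/\ell}
\]
terminal nodes. The index set of a terminal node $R$ has at least
$d/p^{\ell-1}>k-1$ members.

Let $u$ be one of them, and suppose that $R$ is not inside a terminal
node of $T_u$. Then neither is any ancestor of $R$. At each use of step
(3) on an ancestor, every terminal node of $T_u$ that meets the ancestor
lies on one side of the split found in (3)(a), so the chosen coordinate
is active for all of them. In step (2) it is active by definition. Hence
(\ref{eq:drop}) applies in every round, and
\[
\Phi_u(R)\le Lb^p(2/b)^{p+\ell-1}\le b/2 .
\]
But a terminal node of $T_u$ that meets $R$ without containing it has
weight at least $b$. This contradiction proves (P), and with it
Theorem~\ref{thm:upper}. \qed

\section{Reading costs and tree sizes}
\label{sec:lift}

A tree learns the digits of an ordinal variable in order, and each digit
in base $b$ multiplies its size by $b$. This suggests the following
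discrete model.

An \emph{input} $\omega=(\omega_{ji})$ consists of $p$ stacks, each with
$H$ symbols from the alphabet $\{0,\ldots,q-1\}$. A \emph{reader} is a
deterministic procedure that, at each step, chooses a stack on the basis
of what it has seen and reads the first unread symbol there. A
\emph{reading problem} is a set $\Omega$ of inputs together with a map
$G\colon\Omega\to V$. We say that it has \emph{costs} $(S,N)$, for
positive integers $S$ and $N$, if each coordinate $G_u$ is determined on
$\Omega$ by some reader with at most $S$ steps, while no reader with
fewer than $N$ steps determines $G$ on $\Omega$. By rescaling, we may
assume that $\|G\|\le1$.

Let $b$ be a multiple of $q$. For $x\in(0,1]^p$, write
\[
x_j=\sum_{i=1}^H D_{ji}b^{-i}+\xi_jb^{-H},
\qquad D_{ji}\in\{0,\ldots,b-1\},\quad 0<\xi_j\le1,
\]
and let $\omega(x)$ be the input with symbols $D_{ji}\bmod q$. Let
$\mu_b$ be uniform on $\{x\colon\omega(x)\in\Omega\}$. Its density there
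is $q^{pH}/|\Omega|$, which does not depend on $b$. Put
$g^{(b)}(x)=G(\omega(x))$ on this set and $g^{(b)}(x)=0$ elsewhere.

Converting a lower bound on depth into one on size is a familiar device
in complexity theory, where it is called lifting. We need a version that
allows arbitrary split points and approximation error.

\begin{lemma}
\label{lem:lift}
Suppose that a reading problem has costs $(S,N)$. There is a $c>0$, not
depending on $b$, such that $(\mu_b,g^{(b)})$ satisfies $\esep(b^S)=0$
and every tree $f$ with at most $cb^N$ terminal nodes meeting the unit
cube has $\int\|g^{(b)}-f\|^2\,d\mu_b\ge c$. In particular, every
exponent up to $N/S$ is forced.
\end{lemma}

\begin{proof}
Replace each step of a reader for $G_u$ by the $b$-way division that
reveals the corresponding digit. This gives an exact tree with at most
$b^S$ terminal nodes.

Now let $f$ have $K$ terminal nodes meeting the cube, and intersect them
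with the cube. Put $\delta=\{2(2p+1)q^{pH}\}^{-1}$. Let the node $A$
containing $x$ have side lengths $w_1,\ldots,w_p$. Call $x$ \emph{bad}
if $\prod_jw_j<\delta/K$, or if some $x_j$ is at distance less than
$\delta w_j$ from an end point of $A_j$. The bad points have volume at
most $(2p+1)\delta$.

Draw independent $r_{ji}$ uniformly from $\{0,\ldots,b/q-1\}$ and
$\xi_j$ uniformly from $(0,1]$. For every input $\omega$, let
$x(\omega)$ have digits $qr_{ji}+\omega_{ji}$ and remainders $\xi_j$.
The same draws are used for all inputs. The point $x(\omega)$ is uniform
on $\{x\colon\omega(x)=\omega\}$, and these sets partition the cube into
$q^{pH}$ parts of equal volume. By the union bound, with probability at
least $1/2$ none of the points $x(\omega)$ is bad.

Fix such a draw, and define a reader that follows the tree. At a split
$x_j\le y$, it reads symbols from stack $j$ until all inputs consistent
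with what it has read fall on the same side. Suppose that on input
$\omega$ it reads $z_j\ge1$ symbols from stack $j$. The $j$th
coordinates of all points that agree with $\omega$ in the first $z_j-1$
symbols of that stack lie in an interval of length $qb^{-z_j}$. Thus a
split point on the path of $x(\omega)$ is within $qb^{-z_j}$ of
$x_j(\omega)$. That split point is not interior to the $j$th side of the
terminal node, so $\delta w_j\le qb^{-z_j}$. The inequality also holds
if $z_j=0$. Multiplying over $j$ gives
\[
\delta/K\le(q/\delta)^p\,b^{-\sum_jz_j}.
\]
If $K<\delta^{p+1}q^{-p}b^N$, the reader therefore finds the terminal
node of $x(\omega)$ in fewer than $N$ steps, for every $\omega$.

It follows that two members of $\Omega$ with different values of $G$
reach the same terminal node. If $\Delta$ is the least distance between
distinct values of $G$, then
\[
\sum_{\omega\in\Omega}\|G(\omega)-f(x(\omega))\|^2\ge\Delta^2/2 .
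\]
Taking expectations and dividing by $|\Omega|$ shows that the error of
$f$ is at least $\Delta^2/(4|\Omega|)$.
\end{proof}

\section{Two predictor variables}
\label{sec:two}

We first describe a reading problem for general $p$, which is also used
in the next section. For each set $Z\subset\{1,\ldots,d\}$ of size
$k-1$, fix a nonzero vector $\phi_Z\in V$ that vanishes on $Z$. It
exists by (C2). Let $\mathcal C$ consist of these vectors and the zero
vector.

Each stack has height $H=S$. A symbol contains, for every $u$, a
\emph{pointer} to a stack and a \emph{value}, the latter taken from the
finite set of coordinates of vectors in $\mathcal C$. To response $u$ we
attach a \emph{walker} with a specified starting stack. Walker $u$ reads
the first symbol in its current stack that it has not itself read, and
then moves to the stack named by the $u$th pointer of that symbol. After
$S$ reads it finishes and reports the $u$th value in its last symbol.
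Let $G(\omega)$ be the vector of reports, and let $\Omega$ be the set of
inputs for which it belongs to $\mathcal C$. Clearly each $G_u$ is
determined in $S$ steps.

To bound the cost of determining $G$, we play against a given reader and
choose each symbol when it is requested. After a symbol is revealed, all
walkers advance as far as the revealed symbols allow. An unfinished
walker then \emph{waits} at some stack for its next symbol. When a
symbol in stack $j$ is revealed, the walkers waiting there are said to
be \emph{hit}. We always set all values in the symbol to zero, and set
the pointer of each walker that is not hit to $j$. A strategy need only
say where to send the walkers that are hit.

\begin{lemma}
\label{lem:game}
If at most $k-1$ walkers have finished, the revealed symbols do not
determine $G$ on $\Omega$.
\end{lemma}

\begin{proof}
Let $Z$ have size $k-1$ and contain the finished walkers, and let $y$ be
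either $0$ or $\phi_Z$. In every unrevealed symbol of stack $j$, set all
pointers to $j$ and set the $u$th value to $y_u$. An unfinished walker
$u$ stays in its stack, ends on an unrevealed symbol and reports $y_u$.
A finished walker has reported $0=y_u$. Both completions are in
$\Omega$, and they have different values of $G$.
\end{proof}

To prove Theorem~\ref{thm:lower}(a), take $p=2$ and $S=\ell$, and divide
the walkers as evenly as possible between the two starting stacks. Call
a walker \emph{current} if it has read every revealed symbol. After each
step, divide the current walkers as evenly as possible between the
stacks. Send every other walker that is hit back to the same stack. A
walker that misses a symbol is then confined to the other stack and
never becomes current again.

After $i$ steps there are at most $\lceil d/2^i\rceil$ current walkers.
No walker can finish before step $\ell$, and only a current one can
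finish at that step. Since $\lceil d/2^\ell\rceil\le k-1$,
Lemma~\ref{lem:game} shows that the problem has costs $(\ell,\ell+1)$.
Lemma~\ref{lem:lift} completes the proof. \qed

\section{Many predictor variables}
\label{sec:many}

The preceding strategy makes the reader waste one step. To match
Algorithm~\ref{alg:merge} for large $p$, we must make it waste steps in
almost every stack. We scatter the walkers at random, and then give a
private stack to each of the few that the reader manages to follow. The
next lemma shows that they are few. It is stated for general sites
because it is needed again in Section~\ref{sec:indep}.

\begin{lemma}
\label{lem:luck}
Suppose that $d$ walkers wait at sites. In each of at most $R$ rounds,
one site is selected on the basis of the past, and all walkers waiting
there are hit and leave it. One at a time, they are then sent to sites
or retired. At most $s$ moves of each walker are random. A random move
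is conditionally uniform on a set of at least $a$ sites determined by
the past. Call a walker lucky if it makes $s$ random moves and is hit
after each of them. If $m\le a$ and $R\le ms$, the probability that at
least $m$ walkers are lucky is at most
\[
d^m\,2^{ms}(m/a)^{ms-R}.
\]
\end{lemma}

\begin{proof}
Fix $m$ walkers and list their random moves in order. Call a move a
coincidence if another of these walkers is already waiting at the chosen
site. Given the past, this has probability at most $m/a$. If all $m$
walkers are lucky, each of their $ms$ random moves is followed by a hit
in one of the rounds. Among the moves whose next hit is in the same
round, all but the earliest are coincidences. There are thus at least
$ms-R$ coincidences. Any specified $ms-R$ positions in the list are all
coincidences with probability at most $(m/a)^{ms-R}$. Sum over the
choices of positions and of walkers.
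\end{proof}

We now prove Theorem~\ref{thm:lower}(b). Set
\[
\eta=\varepsilon/8,\qquad w=\lceil1/\eta\rceil,\qquad
m=\lceil kw/\eta\rceil,
\]
which depend only on $k$ and $\varepsilon$, and set
\[
a=\lceil\eta p\rceil,\qquad \lambda=\max(\ell,p/k),\qquad
s=\lceil\lambda/(1-2\eta)\rceil,\qquad S=ws .
\]
Take $p$ large enough that $m\le a$ and $a+2m<p$. All walkers start at
stack 1.

The \emph{backlog} of a walker in a stack is the number of revealed
symbols there that it has not read. These symbols were revealed when the
walker was not waiting there, so their pointers keep it in that stack.
Consequently, a walker sent to a stack reads its whole backlog there and
then waits, unless it finishes on the way.

\begin{algorithm}
\label{alg:scatter}
Treatment of the walkers that are hit and have not finished, one at a
time. Initially no stack is reserved.
\begin{enumerate}
\item[(1)] Find the $a+m$ stacks in which the walker has the smallest
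backlogs, breaking ties by index. Call those that are not reserved
\emph{permitted}.
\item[(2)] At each of its first $s$ hits, send the walker to a uniformly
chosen permitted stack.
\item[(3)] At hit number $s+1$, send it to a permitted stack and reserve
that stack for it. If $m$ stacks are now reserved, declare failure.
\item[(4)] At each later hit, send it back to its reserved stack.
\end{enumerate}
\end{algorithm}

Until failure, at least $a$ stacks are permitted. A walker that reaches
step (3) is lucky. Apply Lemma~\ref{lem:luck} with $R=kS\le\eta ms$. The
probability of failure within $kS$ steps of the reader is at most
\[
\bigl\{d\,2^s(m/a)^{(1-\eta)s}\bigr\}^m .
\]
Since $\log d\le\log k+(1-2\eta)s\log p$, the logarithm of the quantity
in braces is at most
\[
\log k+s\log(2m/\eta)-\eta s\log p .
\]
This is negative once $p$ exceeds a bound that depends only on $k$ and
$\varepsilon$. Against any reader with at most $kS$ steps, there is
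therefore a run without failure. Fix such a run.

Suppose that a set $U$ of $k$ walkers has finished after $\tau$ steps.
For $u\in U$, let $F_u$ be the number of times that $u$ was hit after
reserving a stack, with $F_u=0$ if it reserved none. Put $P_u=S-F_u$.
Let $\beta_u$ be its $(a+m+1)$st smallest backlog at time $\tau$.

This order statistic never decreases during the run. A newly revealed
symbol can only increase a backlog, and a walker reduces only a backlog
that is among its $a+m$ smallest. Every backlog that $u$ read therefore
had length at most $\beta_u$. The symbols counted by $P_u$ come from at
most $s+1$ hits and $s+1$ backlogs, and so
\begin{equation}
\label{eq:progress}
P_u\le(s+1)(\beta_u+1).
\end{equation}

Choose $v\in U$ with the largest $P_v$, and write $P=P_v$. Consider
three classes of revealed symbols:
\begin{enumerate}
\item[(i)] The symbols counted by the $F_u$, $u\in U$. The reserved
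stacks are distinct, so there are at least $k(S-P)$ of them.
\item[(ii)] The $P$ symbols counted by $P_v$.
\item[(iii)] The symbols in unreserved stacks that $v$ has not read.
There are at least $(p-a-2m)\beta_v$ of them.
\end{enumerate}
Class (iii) is disjoint from the other two. Classes (i) and (ii) share
at most $k-1$ symbols. To see this, note that $v$ is never sent to a
stack after another walker has reserved it. If $v$ is already waiting
there, it reads one further symbol and leaves.

Put $\rho=(p-a-2m)/(s+1)$. By (\ref{eq:progress}), class (iii) has at
least $\rho P-p$ members. Since $0\le P\le S$,
\begin{equation}
\label{eq:tau}
\tau\ge k(S-P)+(1+\rho)P-k-p\ge S\min(k,1+\rho)-k-p .
\end{equation}
Let $N\le kS$ be the ceiling of the right-hand side. In fewer than $N$
steps, fewer than $k$ walkers finish. By Lemma~\ref{lem:game}, no reader
with fewer than $N$ steps determines $G$.

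It remains to evaluate $N/S$. Write $\theta=\gb-1$. Because
$p/\lambda=\min(p/\ell,k)$, we have $\theta\le p/\lambda\le2\theta$.
Because $\lambda\ge p/k$, we have $\rho\ge(1-4\eta)p/\lambda$ for all
large $p$, uniformly in $d$. Also $(k+p)/S\le2p/(w\lambda)\le4\eta\theta$
when $p\ge k$. Hence
\[
N/S\ge1+(1-4\eta)\theta-4\eta\theta=1+(1-\varepsilon)(\gb-1).
\]
The problem has costs $(S,N)$, and Lemma~\ref{lem:lift} proves
Theorem~\ref{thm:lower}(b). \qed

\section{Independent predictor variables}
\label{sec:indep}

So far we have discarded the inputs on which the reports do not form a
vector in $\mathcal C$. To make $\mu_b$ uniform, we need $G(\omega)\in V$
for every input. Each response must then check its consistency with the
others without doing their work. We adapt the cheat sheets of Aaronson,
Ben-David and Kothari (2016), in which a short proof is stored at an
address that is hard to find. The blocks below and the way of answering
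queries to them come from the usual argument for the OR of ANDs, which
also underlies the pointer functions of G\"o\"os, Pitassi and Watson
(2018). Our proofs exempt $k-1$ responses from the check, and these are
responses on which the resulting curve vanishes.

Set $\eta=\varepsilon/2$, and fix an integer $r$ such that
$(k-\eta)/(1+4k/r)>k-\varepsilon$. Put
\[
s=\lfloor p/(3kr^2)\rfloor,\qquad M=2ks,\qquad
R=\lfloor(k-\eta)s\rfloor,\qquad N=Rr^2 .
\]
All stacks have height one. We arrange $Mr^2$ of the symbols in $M$
square \emph{blocks} of side $r$, and use another $N$ as \emph{cells}
with addresses $1,\ldots,N$. This takes at most $3ksr^2\le p$ stacks,
and the rest are ignored. The different kinds of symbol can all be coded
in one sufficiently large alphabet.

A \emph{message} gives, for each $u$, a pointer to a block and the
address of a cell. Identify the finite set of messages with a cyclic
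group. An entry of a block is either a message or a star. The value of
the block is the sum of its first column that contains no star, or zero
if every column contains one. A \emph{certificate} is a list of at most
$2r$ entries, with their contents, that forces the value of a block.
Every block has one: take the first column without a star and a star
from each earlier column, or take a star from every column.

Walker $u$ starts at block 1 and makes $s+1$ visits, each time following
the $u$th pointer in the value of the visited block. Let $y_u$ be the
$u$th address in the value of the last block that it visits. A cell is
either blank or contains a set $Z$ of size $k-1$ together with a
certificate for each block. The cell with address $y$ is \emph{valid} if
it is not blank, its certificates agree with the input, and $y_u=y$ for
all $u\notin Z$. Writing $Z(y)$ for the set in cell $y$, define
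\[
G=\sum_{y\ \mathrm{valid}}\phi_{Z(y)} .
\]
This belongs to $V$ for every input.

A valid cell $y$ contributes to $G_u$ only if $u\notin Z(y)$, and then
$y=y_u$. To determine $G_u$, it is thus enough to follow walker $u$,
read cell $y_u$ and check its certificates. If they agree with the
input, they give the values of all the blocks and so decide validity.
The number of steps is at most
\[
S=(s+1)r^2+1+2rM .
\]

Now play against a reader with fewer than $N$ steps. Every requested
cell is blank. Suppose that a requested block entry is not the last
unread entry of its block. Answer with a star if it is the last unread
entry of its column, and with zero otherwise. As long as a block is
incomplete, its complete columns contain stars and its other revealed
entries are zero. Its value can therefore still be made equal to any
message, by filling in its first incomplete column.

When the last entry of a block is requested, we use this freedom to
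choose its value. The walkers waiting at the block are hit. Those with
visits remaining are sent to independent, uniformly chosen incomplete
blocks. The other parts of the message are arbitrary. Fewer than
$R\le ks$ blocks are completed, so at least $ks$ are always available. A
walker finishes only if it is lucky. By Lemma~\ref{lem:luck}, with $m=k$
and $a=ks$, the probability that $k$ walkers finish is at most
\[
d^k\,2^{ks}s^{-\eta s}.
\]
This is less than one if $s$ is large and $d\le s^{\eta s/(2k)}$. These
conditions hold when $p\ge p_0$ and $d\le p^{c_0p}$, for suitable $p_0$
and $c_0$.

Take a run in which at most $k-1$ walkers finish, and let $Z$ of size
$k-1$ contain them. Some cell $y$ is unread. Complete each remaining
block so that all pointers in its value lead back to that block and all
addresses equal $y$. Every unfinished walker then has $y_u=y$. If all
unread cells are left blank, $G=0$. If instead cell $y$ is filled with
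$Z$ and correct certificates, $G=\phi_Z\ne0$. The reader cannot
distinguish these inputs, so the problem has costs $(S,N)$.

As $p\to\infty$, the ratio $N/S$ tends to
$(k-\eta)/(1+4k/r)>k-\varepsilon$. Since $\Omega$ contains every input,
Lemma~\ref{lem:lift} proves Theorem~\ref{thm:lower}(c). \qed

\section{Rates of convergence}
\label{sec:rates}

The examples above change with $L$. We now combine them into one
regression function. Assume (C1)--(C3), and let the data be $n$
independent copies of $(X,Y)$ with $E(Y\mid X)=g(X)$. Consider the
following further conditions:
\begin{itemize}
\item[(R1)] The response vector $Y$ is bounded.
\item[(R2)] For some $\alpha>0$, $\esep(L)=O(L^{-\alpha})$.
\item[(R3)] The estimate is one tree, and each of its terminal nodes
contains the predictor vector of at least one subject.
\end{itemize}
Condition (R1) allows arbitrary dependence among the errors of a
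subject. Condition (R2) says how well trees approximate the individual
responses. Condition (R3) holds for any method that predicts with sample
means in its nodes, including that of Loh and Zheng (2013) for fixed
time points. It does not restrict the choice of splits or of predicted
values. Constants in this section may also depend on $\alpha$ and on the
bounds in (R1) and (R2).

\begin{theorem}
\label{thm:rates}
\textup{(a)} Under \textup{(R1)} and \textup{(R2)}, separate trees of
suitable sizes have expected integrated squared error
$O(n^{-\alpha/(\alpha+1)}\log^2n)$. There is also an estimate satisfying
\textup{(R3)} with expected integrated squared error
$O(n^{-\alpha/(\alpha+\gb)}\log^2n)$.

\textup{(b)} Let $\alpha>0$. Let $\gamma=\gb$ if $p=2$, or let
$\gamma=1+(1-\varepsilon)(\gb-1)$ if $p\ge p_0(k,\varepsilon)$. There
are a distribution $\mu$ with bounded density on the unit cube and a
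bounded $V$-valued $g$ satisfying \textup{(R2)} with the following
property. For every $n$, with probability at least $1/2$, all estimates
$\hat g$ that satisfy \textup{(R3)} have
\[
\int\|\hat g-g\|^2\,d\mu\ge c\,n^{-\alpha/(\alpha+\gamma)} .
\]
This holds for every error distribution, even if $Y=g(X)$.
\end{theorem}

\subsection{Attainable rates}

We use Theorem 11.5 of Gy\"orfi et al.\ (2002). For a bounded scalar
response, the least squares estimate over a class $\mathcal F$,
truncated at the response bound, has expected integrated squared error
at most twice the best squared approximation error in $\mathcal F$ plus
$Cv\log n/n$. Here $n\ge2$, and $v\ge1$ is the VC dimension of the
subgraphs of $\mathcal F$.

On $v$ points, trees with at most $K$ terminal nodes induce at most
$\{Kp(v+1)\}^K$ partitions. Allowing up to $d$ constants in each node
gives at most $(v+1)^{dK}$ subgraph patterns for each partition. The VC
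dimension is therefore $O(K\log(2K))$. For $L\le n$, separate trees thus
have expected error $O(L^{-\alpha}+L\log^2n/n)$. Take $L$ of order
$n^{1/(\alpha+1)}$.

For the single tree, keep one uniformly chosen response index $u$ for
each subject, and apply the same theorem to the functions
$(x,u)\mapsto f_u(x)$, where $f$ is a tree with at most $K$ terminal
nodes. This sampling affects only the constant. Splits with an empty
side can be deleted without changing the empirical error, so the
minimizer can be chosen to satisfy (R3). Theorem~\ref{thm:upper} and
(R2) give $\eone(K)=O(K^{-\alpha/\gb})$. Taking $K$ of order
$n^{\gb/(\alpha+\gb)}$ proves part (a). \qed

\subsection{Lower bound for all single-tree algorithms}

Take the reading problem of Section~\ref{sec:two} or~\ref{sec:many},
with costs $(S,N)$ and $N/S\ge\gamma$. For $i\ge1$, let $b_i=q2^i$, and
let $\pi_i$ be probabilities proportional to $2^{-iS\alpha}$. Choose
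disjoint intervals $I_i=(l_i,h_i]\subset(0,1]$ with lengths proportional
to $\pi_i^{1/p}$. On the cube $I_i^p$ place a rescaled copy of
$(\mu_{b_i},g^{(b_i)})$, and give it probability $\pi_i$. The resulting
$\mu$ has a bounded density, and $\|g\|\le1$.

For each response, splits on $x_1$ separate the first $i$ cubes, and
Lemma~\ref{lem:lift} represents the response exactly on them. This uses
$O(2^{iS})$ terminal nodes. Predicting zero on the remaining cubes gives
error $O(2^{-iS\alpha})$. Thus (R2) holds.

Let $c$ be the constant in Lemma~\ref{lem:lift}. Given $n$, take the
least $i$ for which
\[
2n\pi_i+2\le cb_i^N .
\]
This inequality holds as soon as $2^{i(N+S\alpha)}$ exceeds a
sufficiently large multiple of $n$. Hence $2^{i(N+S\alpha)}\le Cn$, and
$\pi_i\ge c'n^{-\alpha/(\alpha+\gamma)}$. By Markov's inequality, with
probability at least $1/2$ the cube $I_i^p$ contains at most $2n\pi_i$
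observations.

Consider a terminal node that meets this cube and contains an
observation from another cube. The coordinates of that observation are
either all at most $l_i$ or all greater than $h_i$. Since the node is a
box, it contains $(l_i,\ldots,l_i)$ or $(h_i,\ldots,h_i)$. There are at
most two such nodes. By (R3), at most $2n\pi_i+2\le cb_i^N$ terminal
nodes meet the cube. Lemma~\ref{lem:lift} shows that the error on this
cube alone is at least $c\pi_i$, which proves part (b). \qed

\medskip
If $V$ contains the constant curves, we may add one more diagonal cube,
with probability $1/2$, on which $g$ is a large constant curve. The
proof is unchanged. For errors of fixed variance, all correlations
between the responses can then be made arbitrarily close to one.

\section{Concluding remarks}
\label{sec:end}

It is natural to expect that related responses can share a partition at
little cost. The results show that neither high correlation nor a
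two-parameter family of mean curves guarantees this. With two
predictors, the worst-case loss is a power of the sample size for every
fixed number of time points. With many predictors, the simple device of
intersecting $k$ of the separate trees has essentially the best possible
size exponent, unless the number of time points exceeds about
$p^{p/(k-1)}$.

These are worst-case statements, and they do not contradict the
favorable simulations of Loh and Zheng (2013). Our regression functions
are artificial, and the constants deteriorate rapidly with $p$ and $d$.
What the examples establish is that a guarantee for a single tree must
assume some agreement among the partitions that suit the different
responses. They do not cover ensembles, oblique splits or trees that fit
a regression on the predictors in each node.

Two questions remain open. The first is the exact exponent for each
fixed $p\ge3$. The second is the exponent for independent predictors.
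For these, Theorems~\ref{thm:upper} and~\ref{thm:lower}(c) show that, as
$p\to\infty$ with $k$ fixed, it tends to $k$ if $\log d/(p\log p)\to0$
and to 1 if $\log d/(p\log p)\to\infty$. We do not know its value
between these regimes.

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}%
Aaronson, S., Ben-David, S. and Kothari, R. (2016). Separations in query
complexity using cheat sheets. In \emph{Proc. 48th ACM Symposium on
Theory of Computing} 863--876.

Breiman, L., Friedman, J. H., Olshen, R. A. and Stone, C. J. (1984).
\emph{Classification and Regression Trees}. Wadsworth, Belmont, CA.

Chan, T. M. (2013). Klee's measure problem made easy. In \emph{Proc.
54th IEEE Symposium on Foundations of Computer Science} 410--419.

De'ath, G. (2002). Multivariate regression trees: A new technique for
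modeling species--environment relationships. \emph{Ecology} \textbf{83}
1105--1117.

Donoho, D. L. (1997). CART and best-ortho-basis: A connection.
\emph{Ann. Statist.} \textbf{25} 1870--1911.

G\"o\"os, M., Pitassi, T. and Watson, T. (2018). Deterministic
communication vs.\ partition number. \emph{SIAM J. Comput.} \textbf{47}
2435--2450.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A
Distribution-Free Theory of Nonparametric Regression}. Springer, New
York.

Jain, R., Klauck, H. and Santha, M. (2010). Optimal direct sum results
for deterministic and randomized decision tree complexity. \emph{Inform.
Process. Lett.} \textbf{110} 893--897.

Jing, W. and Simonoff, J. S. (2022). A regression tree method for
longitudinal and clustered data with multivariate responses.
arXiv:2206.03952.

Loh, W.-Y. and Zheng, W. (2013). Regression trees for longitudinal and
multiresponse data. \emph{Ann. Appl. Stat.} \textbf{7} 495--522.

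Paterson, M. S. and Yao, F. F. (1992). Optimal binary space partitions
for orthogonal objects. \emph{J. Algorithms} \textbf{13} 99--113.

Segal, M. R. (1992). Tree-structured methods for longitudinal data.
\emph{J. Amer. Statist. Assoc.} \textbf{87} 407--418.

Tan, Y. S., Agarwal, A. and Yu, B. (2022). A cautionary tale on fitting
decision trees to data from additive models: Generalization lower
bounds. In \emph{Proc. 25th International Conference on Artificial
Intelligence and Statistics}. arXiv:2110.09626.

Xu, Z., Ghosh, S. and Tan, Y. S. (2026). On the statistical optimality
of optimal decision trees. arXiv:2603.05340.

Yu, Y. and Lambert, D. (1999). Fitting trees to functional data, with an
application to time-of-day patterns. \emph{J. Comput. Graph. Statist.}
\textbf{8} 749--762.

\endgroup
\end{document}
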